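\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\SK}{\mathsf{SK}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\success}{\mathrm{succ}}

\title{The Sherrington-Kirkpatrick Model Cannot Be Learned\\ Beyond Inverse Temperature $(\log n)^{2/3}$}
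\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandrasekaran and Klivans showed that the couplings of the Sherrington-Kirkpatrick (SK) model on $n$ spins can be recovered from polynomially many samples at inverse temperature $\beta=O(\sqrt{\log n})$. We show that this range cannot be extended by much. For $(\log n)^{2/3}\ll\beta\le n^{1/25}$, every algorithm with polynomially many samples fails on a $1-o(1)$ fraction of the instances, whatever its running time.

If the algorithm must succeed on all but an $O(1/n)$ fraction of the instances, as theirs does, then $\sqrt{\log n}$ is the exact order of the threshold, and the sample complexity beyond it is $\exp(\Theta(\beta\sqrt{\log n}))$.

The obstruction is a frozen spin: in a typical instance, some spin has log-odds $\Omega(\beta(\log n)^{1/3})$. We derive this from full replica symmetry breaking, using log-concavity to turn a statement about exponentially rare instances into one about typical instances.
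\end{abstract}

\section{Introduction}
We ask how cold a spin glass can be before its parameters can no longer be learned from samples. Let $A$ be a symmetric $n\times n$ matrix with zero diagonal and iid $\Gauss(0,1)$ entries above the diagonal, and let $h\sim\Gauss(0,I_n)$ be independent of $A$. The \emph{instance} $(A,h)$ defines an Ising model on $\cube$,
\[
D_{A,h}(x)\propto\exp\Big(\frac{\beta}{\sqrt n}\sum_{i<j}A_{ij}x_ix_j+\sum_{i=1}^n h_ix_i\Big).
\]
Following \cite{CK24}, we call this random model $\SK(\beta)$. In the \emph{parameter recovery} problem, an algorithm that knows $\beta$ receives iid samples from $D_{A,h}$ and must estimate $A$.

\subsection{Learning at Low Temperature}
The SK model has width $\Theta(\beta\sqrt n)$, so the worst-case guarantees for learning Ising models \cite{Bre15,VMLC16,KM17} are superpolynomial. Gaitonde and Mossel \cite{GM24} obtained a polynomial bound at high temperature. Chandrasekaran and Klivans \cite{CK24} then showed that the spin-glass transition is no obstacle. On a $1-O(1/n)$ fraction of the instances, the Sparsitron algorithm of \cite{KM17} recovers the parameters to accuracy $\epsilon$ from
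\begin{equation}\label{eq:CK}
\exp\big(O(\beta^2+\beta\sqrt{\log n})\big)\cdot\poly(n,1/\epsilon)
\end{equation}
samples. This is polynomial for $\beta=O(\sqrt{\log n})$.

It is not clear that anything should go wrong near this point. The field felt by a typical spin has order $\beta$, which suggests a cost of only $e^{O(\beta)}$, and that stays polynomial until $\beta\approx\log n$. A few spins in each sample feel a much larger field. But a low-temperature spin glass has many competing states, and a spin that is rigid in one of them may be soft in another.

\subsection{Our Results}
We show that learning breaks down long before $\beta\approx\log n$. Our lower bounds are information-theoretic, and they apply to a very weak goal.

\begin{definition}[Weak recovery]
A matrix $\widehat A$ \emph{weakly recovers} $A$ if $\|\widehat A_i-A_i\|_2^2\le0.9n$ for every row $i$.
\end{definition}

The zero matrix has squared error $(1+o(1))n$ in every row, and entrywise error $1/2$ implies weak recovery. We say that an algorithm \emph{fails} on an instance if it weakly recovers $A$ with probability $o(1)$.

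\begin{theorem}[Theorem~\ref{thm:main}, Informal]\label{thm:typical}
There is an absolute constant $c>0$ such that the following holds. Fix $\delta\in(0,1)$ and let $2\sqrt{\log n}/\delta\le\beta\le n^{1/25}$. Every algorithm that draws at most
\[
\exp\big(c\beta(\delta\log n)^{1/3}\big)
\]
samples fails on at least a $1-\delta$ fraction of the instances of $\SK(\beta)$. If moreover $\beta/(\log n)^{2/3}\to\infty$, then every algorithm that draws $\poly(n)$ samples fails on a $1-o(1)$ fraction of the instances.
\end{theorem}

For the guarantee stated in \cite{CK24}, we determine how far \eqref{eq:CK} can be improved. The term $\beta^2$ can be deleted and the term $\beta\sqrt{\log n}$ cannot.

\begin{theorem}[Theorems~\ref{thm:main} and~\ref{thm:upper}, Informal]\label{thm:tight}
Let $\sqrt{\log n}\le\beta\le n^{1/25}$. To recover $A$ to entrywise error $1/2$ on a $1-O(1/n)$ fraction of the instances of $\SK(\beta)$, $\exp(\Theta(\beta\sqrt{\log n}))$ samples are necessary and sufficient. In particular, polynomially many suffice if and only if $\beta=O(\sqrt{\log n})$.
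\end{theorem}

Both lower bounds follow from one structural result, used at the two ends of its range.

\begin{theorem}[Theorem~\ref{thm:frozen}, Informal]
Let $1/\log n\ll k\le c\sqrt{\log n}$ and $\sqrt{\log n}/k\le\beta\le n^{1/25}$. With probability at least $(1-o(1))e^{-k}$ over $D_{A,h}\sim\SK(\beta)$, there are a spin $i$ and a sign $b$ with
\[
\Pr_{X\sim D_{A,h}}[X_i\neq b]\le\exp\big(-c\beta(k\log n)^{1/3}\big).
\]
\end{theorem}

This freezing is a collective effect. The largest external field is $O(\sqrt{\log n})$, while the log-odds above are $\omega(\log n)$ in the range where we rule out learning. The results also hold when the external field is polynomially small (Remark~\ref{rem:field}).

We do not prove an upper bound that matches Theorem~\ref{thm:typical}, although we expect the exponent $2/3$ to be correct (Remark~\ref{rem:exponent}). We also do not treat an external field that is exactly zero.

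\subsection{Related Work}
Santhanam and Wainwright \cite{SW12} proved that exponential dependence on the width is necessary in the worst case. Shanmugam et al.~\cite{STDR14} gave lower bounds for ferromagnets, including on random graphs. In those models all couplings have the same sign, so rigidity can be read off from the graph. Risteski and Vuong \cite{RV26} proved computational hardness for the different task of learning to sample. We know of no published lower bound for the SK model that is superpolynomial at any $\beta=o(\log n)$.

Our proof uses recent progress on spin glasses. The one deep input is Lopatto's theorem that the Parisi measure of the SK model is supported on an interval, from the preprint \cite{Lop26}. Fractional moments and upper deviations of the SK free energy were computed by Parisi and Rizzo \cite{PR08} and studied rigorously in \cite{AL26a,Pei26}. The limiting overlap structure at fixed $\beta$ was identified in \cite{AL26b}. That result concerns a bounded number of samples, whereas we must control superpolynomially many.

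The closest work in technique is that of Aronow and Lopatto \cite{AL26a}. They use the fact that the disorder is log-concave given a sample (see also \cite{BM26}) to prove a quantitative Parisi formula. We need a version in which only the external field is tilted. We prove it by their method, combined with an adaptive interpolation in the style of \cite{BM19}. They also use gauge symmetry and log-concavity to pass from a large exponential moment of the free energy to a large variance. Lemma~\ref{lem:logconcave} is in the same spirit, but it applies to a \emph{difference} of two free energies. This lets us reach scales far below the fluctuations of either one.

\section{Preliminaries}
We write $c,C$ for positive absolute constants that may change from line to line, and we assume that $n$ exceeds a large absolute constant. For vectors, $\|\cdot\|$ is the Euclidean norm. Define the Hamiltonian and the free energy by
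\[
H_A(x)=\frac1{\sqrt n}\sum_{i<j}A_{ij}x_ix_j,\qquad
F(A,y)=\frac1\beta\log\sum_{x\in\cube}e^{\beta(H_A(x)+y\cdot x)}.
\]
The function $F$ is jointly convex. For $\sigma\in\cube$, the \emph{gauge transformation} $(A_{ij},y_i)\mapsto(\sigma_i\sigma_jA_{ij},\sigma_iy_i)$ preserves $F$ and the Gaussian measure, and it moves the weight of $x$ to $(\sigma_ix_i)_i$.

It is convenient to treat the variance $\eta$ of the field as a separate parameter. In Section~\ref{sec:lower} we let $D_{A,h}(x)\propto\exp(\beta(H_A(x)+\sqrt\eta\,h\cdot x))$, where
\begin{equation}\label{eq:standing}
\beta\ge4,\qquad n^{-2/25}\le\eta\le\beta^{-2}.
\end{equation}
The model $\SK(\beta)$ is the case $\eta=\beta^{-2}$. Note that \eqref{eq:standing} implies $\beta\le n^{1/25}$.

\begin{fact}[Log-concave measures]\label{fact:lc}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{(Pr\'ekopa \cite{Pre73})} If $f(\omega,a)$ is jointly log-concave, then $a\mapsto\int f(\omega,a)\,d\omega$ is log-concave.
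\item[(b)] \emph{(Brascamp--Lieb \cite{BL76})} Under a density $e^{-\mathcal W}$ with $\nabla^2\mathcal W\succ0$, we have $\Var g\le\E[\nabla g^T(\nabla^2\mathcal W)^{-1}\nabla g]$.
\item[(c)] \emph{(\cite{Led01})} If $\nabla^2\mathcal W\succeq I$ and $g$ is $K$-Lipschitz, then $\Var g\le K^2$ and $\E e^{t(g-\E g)}\le e^{t^2K^2/2}$ for all $t\in\R$.
\end{enumerate}
\end{fact}

The remaining facts are needed only for Section~\ref{sec:moment}. Let $\psi(x)=\beta^{-1}\log(2\cosh\beta x)$. For a nondecreasing function $\zeta:[0,T]\to[0,\beta]$, let $\Phi^\zeta$ solve the Parisi equation
\[
\partial_s\Phi^\zeta+\tfrac12\big(\Phi^\zeta_{xx}+\zeta(s)(\Phi^\zeta_x)^2\big)=0,\qquad\Phi^\zeta(T,\cdot)=\psi.
\]
For $T=1$, the functional $\Phi^\zeta(0,0)-\frac12\int_0^1s\zeta(s)\,ds$ has a unique minimizer $\gamma(s)=\beta\mu_\beta([0,s])$, where $\mu_\beta$ is the zero-field \emph{Parisi measure} \cite{AC15b}. Let $P_\beta$ be the minimum and write $\Phi=\Phi^\gamma$. For a standard Brownian motion $W$, define
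\[
Z_s=W_s+\int_0^s\gamma(r)\Phi_x(r,Z_r)\,dr,\qquad M_s=\Phi_x(s,Z_s),\qquad\chi_s=\Phi_{xx}(s,Z_s).
\]
(In the notation of \cite{Lop26}, $\Phi(s,x)=\beta^{-1}(\log2+u_{\mu_\beta}(s,\beta x))$.)

\begin{fact}[The Parisi solution]\label{fact:parisi}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{(\cite{AC15a,AC15b})} $\Phi$ is even and convex in $x$, and $|\Phi_x|\le1$. For each $\beta$, its spatial derivatives are bounded and continuous. Also $dM_s=\chi_s\,dW_s$ and $\E\chi_s=\chi_0-\int_0^s\gamma(r)\E\chi_r^2\,dr$.
\item[(b)] \emph{(Optimality \cite{AC15a,Che17,JT17})} $\E M_s^2=s$ on the support of $\mu_\beta$. For every nondecreasing $\zeta:[0,1]\to[0,\beta]$, we have $\int_0^1(\zeta(s)-\gamma(s))(\E M_s^2-s)\,ds\ge0$.
\item[(c)] \emph{(Guerra's bound \cite{Gue03}, \cite[Chapter 14]{Tal11})} For all $n$ and all $\eta\ge0$, with $z\sim\Gauss(0,1)$,
\[
\tfrac1n\E F(A,\sqrt\eta\,h)\le\E\Phi(0,\sqrt\eta\,z)-\tfrac12\textstyle\int_0^1s\gamma(s)\,ds.
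\]
\end{enumerate}
\end{fact}

\begin{fact}[{Full replica symmetry breaking, \cite[Theorem 1.1]{Lop26}}]\label{fact:frsb}
For every $\beta>1$, the support of $\mu_\beta$ is $[0,q_\beta]$ for some $q_\beta\in(0,1)$.
\end{fact}

\section{Lower Bounds for the SK Model}\label{sec:lower}
In this section we prove our main results, assuming one estimate on fractional moments whose proof is in Section~\ref{sec:moment}. We measure how frozen an instance is by
\[
\pi=\pi(A,h)=\min_{i\in[n],\,b\in\{\pm1\}}\ \Pr_{X\sim D_{A,h}}[X_i=b].
\]

\subsection{Overview of the Argument}
If spin $i$ equals $b$ in every sample, the learner sees $A_{ij}$ only through the effective field $bA_{ij}/\sqrt n+\sqrt\eta\,h_j$, and row $i$ is lost. So it is enough to show that $\pi$ is small.

Think of the frozen spin as the last one added to the system. Its Gaussian coupling vector must correlate with \emph{every} likely configuration of the other spins. Suppose that some vector $w$ has $w\cdot x/\sqrt n\le-u$ for all likely $x$. Shifting a Gaussian vector by $w$ costs a factor $e^{-O(\|w\|^2)}$ in probability, and there are $n$ spins to try. So we can hope for a spin with log-odds of order $\beta u$ when $\|w\|^2\le c\log n$.

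The main task is to show that typical instances have such a $w$ with $\|w\|^2=O(u^3)$, which gives $u\approx(\log n)^{1/3}$. We do this in two steps.
\begin{itemize}
\item (\emph{Step 1}) If $h$ makes the free energy abnormally large, then moving $h$ back toward a typical value lowers it. Full replica symmetry breaking implies that such deviations are cheap. For small $\lambda$ and some very large $U$, with probability $e^{-O(\lambda U)}$ the free energy can be lowered by $U$ along a slope of order $\sqrt\lambda$.
\item (\emph{Step 2}) The probability of a descent by $u$ along this slope is essentially log-concave in $u$. It is therefore at least $e^{-O(\lambda u)}$ for all $u\le U$. Taking $\lambda$ to be a small multiple of $1/u$, a typical instance has a descent by $u$ within distance $O(u/\sqrt\lambda)=O(u^{3/2})$.
\end{itemize}

\subsection{Descent Directions}
For $\lambda>0$ define
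\[
\Psi(\lambda,\eta)=\frac1{n\lambda}\E_A\log\E_h e^{\lambda F(A,\sqrt\eta\,h)},\qquad\Psi(0,\eta)=\frac1n\E F(A,\sqrt\eta\,h).
\]

\begin{proposition}\label{prop:moment}
There is an absolute constant $c_0\in(0,1)$ such that, under \eqref{eq:standing},
\begin{enumerate}
\item[(a)] $\Psi(\lambda,\eta)\ge\Psi(0,\eta)+c_0\eta\lambda^2$ whenever $\lambda\le1$ and $\eta\le c_0\lambda^3$;
\item[(b)] $\Psi(0,4\eta)-\Psi(0,0)\le C\eta$.
\end{enumerate}
\end{proposition}

For the rest of this subsection, fix $\lambda\le1/27$ with $\eta\le c_0\lambda^3$, and set $\rho=\sqrt{c_0\lambda/2}$. We abbreviate $F=F(A,\sqrt\eta\,h)$.

\begin{definition}[Response, descent and sensitivity]
The \emph{response} of the instance $(A,h)$ is the convex $1$-Lipschitz function
\[
R(v)=F\big(A,\sqrt\eta\,h+v/\sqrt n\big)-F=\frac1\beta\log\E_{X\sim D_{A,h}}e^{\beta v\cdot X/\sqrt n}.
\]
Its \emph{descent} and its \emph{sensitivity} are
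\[
\Delta=\max_{w\in\R^n}\big\{-R(w)-\rho\|w\|\big\},\qquad S=\E_{z\sim\Gauss(0,I_n)}R(2z).
\]
\end{definition}

The maximum is attained because $R\ge\beta^{-1}\log\min_xD_{A,h}(x)$. Taking $w=0$ shows that $\Delta\ge0$. We want instances with large descent and small sensitivity.

\begin{lemma}\label{lem:S}
We always have $0\le S\le2\beta$. Moreover $\E S\le C$.
\end{lemma}
\begin{proof}
Both pointwise bounds follow from Jensen's inequality. The function $e(\sigma)=\E F(A,\sigma h)$ is convex and even, so it is nondecreasing on $[0,\infty)$. Let $\sigma=\sqrt\eta$ and $\sigma'=\sqrt{\eta+4/n}$, so that $\sigma'\le\sigma+2/(n\sigma)\le2\sigma$. By convexity and Proposition~\ref{prop:moment}(b),
\[
\E S=e(\sigma')-e(\sigma)\le\frac{\sigma'-\sigma}{\sigma}\big(e(2\sigma)-e(\sigma)\big)\le\frac2{n\eta}\big(e(2\sigma)-e(0)\big)\le C.\qedhere
\]
\end{proof}

The next lemma is Step 1.

\begin{lemma}\label{lem:rare}
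There is a number $U\ge\sqrt n$ such that $\Pr[\Delta\ge U]\ge e^{-3\lambda U}$.
\end{lemma}
\begin{proof}
Let $U_0=c_0n\eta\lambda^2/4$, and note that $U_0\ge\lambda U_0\ge n\eta^2/4\ge\sqrt n$. Consider
\begin{equation}\label{eq:G}
G=F-\Delta=\min_w\big\{F(A,\sqrt\eta\,h+w/\sqrt n)+\rho\|w\|\big\}.
\end{equation}
A change from $h$ to $h'$ can be undone by adding $\sqrt{n\eta}\,(h-h')$ to $w$. Hence $G$ is $\rho\sqrt{n\eta}$-Lipschitz in $h$. By Fact~\ref{fact:lc}(c) and $G\le F$,
\[
\frac1{2\lambda}\log\E_he^{2\lambda G}\le\E_hG+\lambda\rho^2n\eta\le\E_hF+2U_0.
\]
Now apply Cauchy--Schwarz to $e^{\lambda F}=e^{\lambda G}e^{\lambda\Delta}$, and then Jensen's inequality in $A$. This gives
\[
n\Psi(\lambda,\eta)\le n\Psi(0,\eta)+2U_0+\frac1{2\lambda}\log\E e^{2\lambda\Delta}.
\]
By Proposition~\ref{prop:moment}(a), the left side is at least $n\Psi(0,\eta)+4U_0$. Hence $\E e^{2\lambda\Delta}\ge e^{4\lambda U_0}$. If we had $\Pr[\Delta\ge U]<e^{-3\lambda U}$ for all $U\ge U_0$, then
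\[
\E e^{2\lambda\Delta}\le e^{2\lambda U_0}+\int_{U_0}^\infty2\lambda e^{-\lambda U}\,dU\le e^{2\lambda U_0}+2<e^{4\lambda U_0},
\]
which is a contradiction.
\end{proof}

The event in Lemma~\ref{lem:rare} may be exponentially rare. The following lemma connects it to typical instances.

\begin{lemma}\label{lem:logconcave}
The function $\phi(a,b)=\E\exp\big(-\beta\max\{0,\ a-\Delta,\ S-b\}\big)$ is log-concave on $\R^2$.
\end{lemma}
\begin{proof}
Let $\overline F=F+S=\E_zF(A,\sqrt\eta\,h+2z/\sqrt n)$. The functions $F$, $G$ and $\overline F$ are convex in $(A,h)$. For $G$, this holds because \eqref{eq:G} is a partial minimum of a jointly convex function. All three are gauge invariant, since sign changes preserve $\|w\|$ and the law of $z$. Therefore
\[
\Theta=\max\{F,\ G+a,\ \overline F-b\}=F+\max\{0,\ a-\Delta,\ S-b\}
\]
is gauge invariant and jointly convex in $(A,h,a,b)$. Expanding $e^{\beta F}$ as a sum over configurations, we get
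\[
\phi(a,b)=\E e^{\beta(F-\Theta)}=\sum_{x\in\cube}\E e^{\beta(H_A(x)+\sqrt\eta\,h\cdot x-\Theta)}=2^n\,\E e^{\beta(H_A(\mathbf 1)+\sqrt\eta\,h\cdot\mathbf 1-\Theta)}.
\]
The last equality holds because gauge invariance makes all $2^n$ terms equal. The last exponent is jointly concave in $(A,h,a,b)$, and the Gaussian density is log-concave. Fact~\ref{fact:lc}(a) completes the proof.
\end{proof}

We can now carry out Step 2.

\begin{lemma}\label{lem:descent}
For $1\le u\le\sqrt{\log n}$, the event $\cE=\{\Delta\ge8u,\ S\le u\}$ has probability at least $(1-C/u)e^{-27\lambda u}$.
\end{lemma}
\begin{proof}
Since $\Delta\ge0$, Lemma~\ref{lem:S} and Markov's inequality give $\phi(0,u/4)\ge\Pr[S\le u/4]\ge1-C/u$. Since $S\le2\beta$, Lemma~\ref{lem:rare} gives $\phi(U,2\beta)\ge e^{-3\lambda U}$.

Let $\theta=9u/U\in(0,1)$. The point $(1-\theta)(0,u/4)+\theta(U,2\beta)$ has first coordinate $9u$. Its second coordinate is at most $u/2$, because $U\ge72\beta$. As $\phi$ is nondecreasing in $b$, Lemma~\ref{lem:logconcave} gives
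\[
\phi(9u,u/2)\ge\phi(0,u/4)^{1-\theta}\,\phi(U,2\beta)^\theta\ge(1-C/u)e^{-27\lambda u}.
\]
Outside $\cE$, the integrand in $\phi(9u,u/2)$ is at most $e^{-\beta u/2}\le e^{-2u}\le e^{-27\lambda u}/u$. On $\cE$ it is at most $1$. The lemma follows.
\end{proof}

\subsection{From a Descent Direction to a Frozen Spin}
A descent direction will make a newly added spin frozen with probability about $n^{-1/2}$. We need to deduce that one of the original spins is frozen. A second moment argument looks difficult, but symmetry is enough: if no original spin were frozen, the new spin would be the most biased one too often.

\begin{lemma}\label{lem:exchange}
Let $v\sim\Gauss(0,I_n)$ be independent of $(A,h)$. Then $\Pr\big[e^{\beta R(v)}<\pi\big]\le2/(n+1)$.
\end{lemma}
\begin{proof}
Let $g\sim\Gauss(0,\beta^2\eta)$ be independent of everything else. Define a model on the spins $0,1,\dots,n$ by
\[
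D'(x_0,x)=\frac1{Z'}\,D_{A,h}(x)\exp\big(x_0(g+\beta v\cdot x/\sqrt n)\big).
\]
Its couplings are iid $\Gauss(0,\beta^2/n)$ and its fields are iid $\Gauss(0,\beta^2\eta)$, so its $n+1$ spins are exchangeable. Hence the probability that $i=0$ is the unique minimizer of $\min_b\Pr_{D'}[X_i=b]$ is at most $1/(n+1)$.

Suppose that $e^{\beta R(v)}<\pi$ and $g\le0$. Then $\Pr_{D'}[X_0=1]=e^{g+\beta R(v)}/Z'<\pi/Z'$. For $i\ge1$ and either sign $b$, keep only the terms with $x_0=-1$ and apply Cauchy--Schwarz:
\[
Z'\Pr_{D'}[X_i=b]\ge\E_{X\sim D_{A,h}}\big[\mathbf 1\{X_i=b\}\,e^{-\beta v\cdot X/\sqrt n}\big]\ge\frac{\Pr_{D_{A,h}}[X_i=b]^2}{e^{\beta R(v)}}>\pi.
\]
So spin $0$ is the unique minimizer. The event $g\le0$ has probability $1/2$ and is independent of $(A,h,v)$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:frozen}
There are absolute constants $c_1,c_2,C>0$ such that the following holds under \eqref{eq:standing}. Let $\sqrt{\eta\log n}\le k\le c_1\sqrt{\log n}$ and $u=c_2(k\log n)^{1/3}$. Then
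\[
\Pr\big[\pi\le e^{-3\beta u}\big]\ge(1-C/u)e^{-k}.
\]
\end{theorem}
\begin{proof}
Take $c_1=(c_0/27^3)^{1/2}$, $c_2=c_0^{1/3}/27$ and $\lambda=k/(27u)$. Then $c_0\lambda^3=k^2/\log n$, so $\eta\le c_0\lambda^3$ and $\lambda\le1/27$. Also $u\le\sqrt{\log n}$, and we may assume that $u\ge4$. By Lemma~\ref{lem:descent}, $\Pr[\cE]\ge(1-C/u)e^{-k}$.

Fix an instance in $\cE$. We claim that there is a vector $w$ with
\[
R(w)\le-8u,\qquad\|w\|\le8u/\rho.
\]
Indeed, the maximizer $w^*$ in the definition of $\Delta$ has $R(w^*)\le-8u-\rho\|w^*\|$. If $\|w^*\|\le8u/\rho$, take $w=w^*$. Otherwise take $w=\theta w^*$ with $\theta=8u/(\rho\|w^*\|)$. Convexity and $R(0)=0$ then give $R(w)\le\theta R(w^*)\le-8u$.

Let $v\sim\Gauss(0,I_n)$. The variable $R(2v)$ has mean $S\le u$ and variance at most $4$, so $R(2v)\le u+4\le2u$ with probability at least $3/4$. In that case
\[
R(v+w/2)\le\tfrac12R(2v)+\tfrac12R(w)\le-3u.
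\]
The likelihood ratio of $\Gauss(w/2,I_n)$ with respect to $\Gauss(0,I_n)$ has second moment $e^{\|w\|^2/4}$, and
\[
\frac{\|w\|^2}4\le\frac{16u^2}{\rho^2}=\frac{864\,u^3}{c_0k}=\frac{864}{27^3}\log n\le\frac12\log n.
\]
By Cauchy--Schwarz, $\Pr_v[R(v)\le-3u]\ge(3/4)^2e^{-\|w\|^2/4}\ge1/(2\sqrt n)$.

This holds for every instance in $\cE$, so Lemma~\ref{lem:exchange} gives
\[
\frac1{2\sqrt n}\Pr\big[\cE\text{ and }\pi>e^{-3\beta u}\big]\le\Pr\big[e^{\beta R(v)}<\pi\big]\le\frac2{n+1}.
\]
Thus $\Pr[\pi\le e^{-3\beta u}]\ge\Pr[\cE]-4/\sqrt n$. Finally, $4/\sqrt n\le e^{-k}/u$ because $k,u\le\sqrt{\log n}$.
\end{proof}

\subsection{Results on Parameter Recovery}
Fix a possibly randomized algorithm that maps $N$ samples to a matrix $\widehat A$. Let $\success(A,h)$ be the probability that it weakly recovers $A$ from samples of $D_{A,h}$.

\begin{lemma}\label{lem:learn}
Under \eqref{eq:standing}, with probability $1-e^{-cn}$ over $(A,h)$, we have $\success(A,h)\le N\pi+e^{-cn}$.
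\end{lemma}
\begin{proof}
Let $D^{i,b}$ be $D_{A,h}$ conditioned on $X_i=b$. Let $\success_{i,b}(A,h)$ be the success probability when the samples come from $D^{i,b}$ instead. For some pair $(i,b)$, the total variation distance between $D^{i,b}$ and $D_{A,h}$ equals $\pi$. Hence
\[
\success(A,h)\le N\pi+\sum_{i,b}\success_{i,b}(A,h).
\]
Now fix $(i,b)$. The distribution $D^{i,b}$ is determined by the couplings that do not involve $i$ and by the numbers $bA_{ij}/\sqrt n+\sqrt\eta\,h_j$ for $j\ne i$. Condition on all of these. The output of the algorithm is then independent of $A_i$. The entries $A_{ij}$, $j\ne i$, are independent Gaussians of variance $n\eta/(1+n\eta)\ge0.99$.

Among balls of a given radius, the one centered at the mean has the largest Gaussian mass \cite{And55}. So $\E\success_{i,b}\le\Pr[0.99\|z\|^2\le0.9n]\le e^{-cn}$, where $z\sim\Gauss(0,I_{n-1})$. Sum over the $2n$ pairs and apply Markov's inequality.
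\end{proof}

\begin{theorem}\label{thm:main}
Let $0<k\le c_1\sqrt{\log n}$, $\sqrt{\log n}/k\le\beta\le n^{1/25}$ and $u=c_2(k\log n)^{1/3}$. Consider any algorithm that draws $N\le e^{2\beta u}$ samples. With probability at least $(1-C/u)e^{-k}$ over $D_{A,h}\sim\SK(\beta)$, it weakly recovers $A$ with probability at most $2e^{-u}$.
\end{theorem}
\begin{proof}
We have $\beta\ge1/c_1\ge4$, so $\eta=\beta^{-2}$ satisfies \eqref{eq:standing}. Also $\sqrt{\eta\log n}\le k$. On the events of Theorem~\ref{thm:frozen} and Lemma~\ref{lem:learn}, we get $\success(A,h)\le e^{-\beta u}+e^{-cn}\le2e^{-u}$. The exceptional probability $e^{-cn}$ is at most $e^{-k}/u$.
\end{proof}

The first part of Theorem~\ref{thm:typical} is the case $k=\delta/2$. For the second part, write $\beta=K(\log n)^{2/3}$ with $K\to\infty$, and take $k=\max\{1/K,(\log n)^{-1/6}\}$. Then $k\to0$, $u\to\infty$ and $\beta u\ge c_2K^{2/3}\log n$.

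The lower bound in Theorem~\ref{thm:tight} is the case $k=c_1\sqrt{\log n}$. With $\exp(c\beta\sqrt{\log n})$ samples, an algorithm fails on a fraction $e^{-O(\sqrt{\log n})}$ of the instances, and this exceeds every inverse polynomial. The matching upper bound is a short refinement of \cite{CK24}, which we prove in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\beta\ge1$ and $0<\epsilon\le1$. With probability $1-O(1/n)$ over $D_{A,h}\sim\SK(\beta)$, Sparsitron recovers $A$ to entrywise error $\epsilon$ with probability $0.99$, using $\exp(O(\beta\sqrt{\log n}))\cdot\poly(n,1/\epsilon)$ samples and time.
\end{theorem}

\begin{remark}\label{rem:field}
Theorem~\ref{thm:main} remains true if the external field of $\SK(\beta)$ is multiplied by any $\sigma\in[\beta n^{-1/25},1]$. The proof is the same, with $\eta=\sigma^2/\beta^2$.
\end{remark}

\begin{remark}\label{rem:exponent}
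The following heuristic suggests that the exponent in Theorem~\ref{thm:typical} is optimal. In Parisi's picture, the states within energy $u$ of the optimum form about $e^{\gamma(q)u}$ clusters at overlap $q$, and $\gamma(q)\asymp q$ for small $q$. So they include many states whose mutual overlaps are about $1/u$, up to logarithms. A vector with $w\cdot x/\sqrt n\le-u$ on all of these must have $\|w\|^2$ at least about $u^3$.
\end{remark}

\section{Fractional Moments in the External Field}\label{sec:moment}
We now prove Proposition~\ref{prop:moment}. First we bound $\Psi(\lambda,\eta)$ from below by a Parisi functional whose order parameter has a plateau of height about $\lambda$ and length $\eta$. Then we show that such a plateau is costly, by testing the functional on a slowed-down copy of the martingale $M$. Throughout this section, $4\le\beta\le n^{1/25}$.

\subsection{Reduction to a Scalar Problem}
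For $p\in[0,1]$, define $\tau_p:[0,1+\eta]\to[0,1]$ to equal $s$ on $[0,p]$, $p$ on $[p,p+\eta]$, and $s-\eta$ on $[p+\eta,1+\eta]$.

\begin{lemma}\label{lem:interp}
Let $\eta\ge0$ and $n^{-1/2}\le\lambda\le1$. There are $\lambda'\in[\lambda/2,\lambda]$, $p\in[0,1]$ and a nondecreasing step function $\zeta:[0,1+\eta]\to[0,\beta]$, with $\zeta\le\lambda'$ on $[0,p+\eta)$ and $\zeta\ge\lambda'$ on $(p,1+\eta]$, such that
\[
\Psi(\lambda,\eta)\ge\Phi^\zeta(0,0)-\frac12\int_0^{1+\eta}\zeta\tau_p\,ds+\frac{\lambda'\eta p}2-C\beta n^{-1/5}.
\]
\end{lemma}

We first set up the interpolation. Let $L=\lfloor n^{1/5}\rfloor^4$, $\kappa=\beta/L$ and $\zeta_l=l\kappa$. For $t\in[0,1]$ and $a\in[0,\infty)^L$, define
\[
V_L(y)=F(\sqrt tA,y),\qquad V_{l-1}(y)=\frac1{\zeta_l}\log\E_{z\sim\Gauss(0,I_n)}e^{\zeta_lV_l(y+\sqrt{a_l}z)},\qquad f(t,a)=\frac1n\E_AV_0(0).
\]
Each $V_l$ is gauge invariant, and it is jointly convex in $(A,y)$ by H\"older's inequality. Since $\zeta_L=\beta$, we have $V_{L-1}=V_L+\beta a_L/2$.

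The derivatives of $f$ are averages over the following experiment. Draw $A$ and set $Y_0=0$. For $1\le l<L$, set $Y_l=Y_{l-1}+\sqrt{a_l}z_l$, where $z_l$ has conditional density $e^{\zeta_l(V_l(Y_l)-V_{l-1}(Y_{l-1}))}$ with respect to $\Gauss(0,I_n)$. Finally, draw $X=x$ with probability proportional to $e^{\beta(\sqrt tH_A(x)+Y_{L-1}\cdot x)}$. For $0\le l<L$, let $\cG_l$ be generated by $(A,z_1,\dots,z_l)$, and put
\[
m_l=\E[X\mid\cG_l],\qquad B_l=\nabla^2V_l(Y_l),\qquad r_l=\frac{\E\|m_l\|^2}n,\qquad r_l^{(2)}=\frac{\E\big\|\E[XX^T\mid\cG_l]\big\|_F^2}{n^2}.
\]
Also put $m_L=X$ and $r_L=1$. By symmetry $m_0=0$, and $(m_l)$ is a martingale, so $0=r_0\le r_1\le\dots\le r_L$.

Differentiating the recursion gives $\nabla V_l(Y_l)=m_l$. Differentiating again gives $B_{L-1}=\beta\Cov(X\mid\cG_{L-1})$ and $B_{l-1}=\E[B_l\mid\cG_{l-1}]+\zeta_l\Cov(m_l\mid\cG_{l-1})$. That is,
\begin{equation}\label{eq:hessian}
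B_l=\sum_{j=l+1}^L\zeta_j\,\E\big[(m_j-m_{j-1})(m_j-m_{j-1})^T\mid\cG_l\big].
\end{equation}
Gaussian integration by parts now gives
\begin{equation}\label{eq:derivs}
\partial_{a_l}f=\frac12\Big(\beta-\kappa\sum_{j=l}^{L-1}r_j\Big)\in[0,\beta/2],\qquad
\partial_tf=\frac14\Big(\beta-\kappa\sum_{l=0}^{L-1}r_l^{(2)}\Big).
\end{equation}
The first formula is clear for $l=L$. For $l<L$, we have $\partial_{a_l}f=\frac1{2n}\E[\tr B_l+\zeta_l\|m_l\|^2]$, and we sum \eqref{eq:hessian} by parts. For the second formula, let $J_{ij}=\sqrt{t/n}\,A_{ij}$, so that $\partial_tf=\frac1{2n^2}\sum_{i<j}\E\,\partial^2_{J_{ij}}V_0(0)$. The computation of \eqref{eq:hessian} with $X_iX_j$ in place of $X$ gives
\[
\E\,\partial^2_{J_{ij}}V_0(0)=\beta-\kappa\sum_{l<L}\E\big[\E[X_iX_j\mid\cG_l]^2\big].
\]
The right side vanishes when $i=j$, so the sum over $i<j$ is half the sum over all pairs.

The interpolation error is controlled by the next lemma, which is proved in Appendix~\ref{app:overlap}.

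\begin{lemma}\label{lem:overlap}
If $a_l\ge1/(\beta^2n)$ for all $l$, then $\frac1L\sum_{l<L}\big(r_l^{(2)}-r_l^2\big)\le CL^{-1/4}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $l^*=\lfloor\lambda/\kappa\rfloor$ and $\lambda'=\zeta_{l^*}$. Since $\kappa\le\lambda$, we have $\lambda'\in[\lambda/2,\lambda]$. Let $a(s)$, for $s\in[0,1]$, solve
\[
a_l(0)=\frac1{\beta^2n}+\eta\,\mathbf 1\{l=l^*\},\qquad\dot a_l(s)=(r_l-r_{l-1})(1-s,a(s)).
\]
The right side of the equation is continuous with values in $[0,1]$, so a solution exists by Peano's theorem. Each $a_l$ is nondecreasing, so Lemma~\ref{lem:overlap} applies along the path. By \eqref{eq:derivs},
\[
\frac d{ds}f(1-s,a(s))=\frac14\Big(\beta-\kappa\sum_{l<L}r_l^2\Big)+\frac\kappa4\sum_{l<L}\big(r_l^{(2)}-r_l^2\big).
\]
Let $\bar r_l=\int_0^1r_l\,ds$ along the path. Integrating and using $\int_0^1r_l^2\,ds\ge\bar r_l^2$, we obtain
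\begin{equation}\label{eq:integrated}
f(1,a(0))\ge f(0,a(1))-\frac14\Big(\beta-\kappa\sum_{l<L}\bar r_l^2\Big)-C\beta L^{-1/4}.
\end{equation}
Let $\zeta$ take the values $\zeta_1,\dots,\zeta_L$ on consecutive intervals of lengths $\bar a_l=\bar r_l-\bar r_{l-1}+\eta\,\mathbf 1\{l=l^*\}$, and let $p=\bar r_{l^*}$. Then $\zeta$ has the required form. It remains to identify the terms of \eqref{eq:integrated}.

First, $\partial_{a_l}f\le\beta/2$ gives $f(1,a(0))\le\Psi(\lambda',\eta)+L/(2\beta n)\le\Psi(\lambda,\eta)+n^{-1/5}$. Second, $\partial_{a_l}f\ge0$ gives $f(0,a(1))\ge f(0,\bar a)$. At $t=0$ the coordinates decouple and the recursion is the Cole--Hopf solution of the Parisi equation, so $f(0,\bar a)=\Phi^\zeta(0,0)$. Third,
\[
\frac14\Big(\beta-\kappa\sum_{l<L}\bar r_l^2\Big)=\frac14\sum_{l=1}^L\zeta_l(\bar r_l^2-\bar r_{l-1}^2)=\frac12\int_0^{1+\eta}\zeta\tau_p\,ds-\frac{\lambda'\eta p}2.\qedhere
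\]
\end{proof}

\subsection{The Cost of a Plateau}
Fact~\ref{fact:frsb} implies that $M$ is very close to a Brownian motion at small times, uniformly in $\beta$. The precise statement is proved in Appendix~\ref{app:regular}.

\begin{lemma}\label{lem:regular}
For $\beta\ge4$ we have $q_\beta\ge3/4$. Moreover, $\Phi_{xx}(0,x)\le1+Cx^2$ for all $x$, and $\E\chi_s\ge1-Cs^2$ for $s\le1/4$.
\end{lemma}

Together with Guerra's bound, this gives
\begin{equation}\label{eq:guerra}
\Psi(0,\eta)\le P_\beta+\eta/2+C\eta^2\qquad\text{for all }\eta\ge0.
\end{equation}
The lower bound has the same term $\eta/2$, and an additional gain.

\begin{lemma}\label{lem:plateau}
For $\eta\ge0$, $n^{-1/2}\le\lambda\le1$ and $0<q\le1/4$,
\[
\Psi(\lambda,\eta)\ge P_\beta+\frac\eta2+\eta\Big(\frac{\lambda q}8-Cq^2-\frac\eta{8q}\Big)-C\beta n^{-1/5}.
\]
\end{lemma}
\begin{proof}
Take $\lambda',p,\zeta$ from Lemma~\ref{lem:interp}. Define a time change $\tau:[0,1+\eta]\to[0,1]$ by $\tau(s)=qs/(q+\eta)$ for $s\le q+\eta$, and $\tau(s)=s-\eta$ afterwards. Let $\theta=\sqrt{1+\eta/q}-1$ and set
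\[
\widetilde W_s=W_{\tau(s)}+\theta\,W_{\min\{\tau(s),q\}},\qquad\widetilde M_s=M_{\tau(s)},\qquad\widetilde Z_s=\widetilde W_s+\int_0^s\zeta(r)\widetilde M_r\,dr.
\]
Then $\widetilde W$ is a standard Brownian motion in the time-changed filtration. By It\^o's formula, $\Phi^\zeta(s,\widetilde Z_s)$ has drift $\zeta(\widetilde M\Phi^\zeta_x-\frac12(\Phi^\zeta_x)^2)\le\frac12\zeta\widetilde M^2$. The process $\Phi(s,Z_s)$ has drift exactly $\frac12\gamma M^2$. As in the control representation of \cite{AC15b}, it follows that
\[
\Phi^\zeta(0,0)\ge\E\psi(\widetilde Z_{1+\eta})-\frac12\int_0^{1+\eta}\zeta\,\E\widetilde M_s^2\,ds,\qquad
\Phi(0,0)=\E\psi(Z_1)-\frac12\int_0^1\gamma\,\E M_s^2\,ds.
\]
Since $\psi$ is convex and $\psi'(Z_1)=M_1$, the martingale property of $M$ gives
\[
\E\psi(\widetilde Z_{1+\eta})-\E\psi(Z_1)\ge\E\big[M_1(\widetilde Z_{1+\eta}-Z_1)\big]=\theta\,\E[M_qW_q]+\int_0^{1+\eta}\zeta\,\E\widetilde M_s^2\,ds-\int_0^1\gamma\,\E M_s^2\,ds.
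\]
Let $g(s)=\E M_s^2-s$. By Facts~\ref{fact:parisi}(b) and~\ref{fact:frsb}, $g$ vanishes on $[0,q]$. Hence, using Fact~\ref{fact:parisi}(b) again,
\[
\int_0^{1+\eta}\zeta(s)g(\tau(s))\,ds=\int_0^1\zeta(s+\eta)g(s)\,ds\ge\int_0^1\gamma(s)g(s)\,ds.
\]
Combining the last three displays, we get
\begin{equation}\label{eq:tested}
\Phi^\zeta(0,0)\ge P_\beta+\frac12\int_0^{1+\eta}\zeta\tau\,ds+\theta\,\E[M_qW_q].
\end{equation}

We bound the last two terms. By Lemma~\ref{lem:regular}, $\E[M_qW_q]=\int_0^q\E\chi_s\,ds\ge q-Cq^3$. Also $\frac\eta{2q}-\frac{\eta^2}{8q^2}\le\theta\le\frac\eta{2q}$. Therefore
\[
\theta\,\E[M_qW_q]\ge\frac\eta2-\frac{\eta^2}{8q}-C\eta q^2.
\]
Next, $s-\eta\le\tau(s)\le s$. So $\tau\le\tau_p$ before the plateau and $\tau\ge\tau_p$ after it, which means that $(\zeta-\lambda')(\tau-\tau_p)\ge0$ almost everywhere. Since $\int\tau=(1+q\eta)/2$ and $\int\tau_p=1/2+p\eta$,
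\[
\frac12\int_0^{1+\eta}\zeta(\tau-\tau_p)\,ds\ge\frac{\lambda'\eta q}4-\frac{\lambda'\eta p}2.
\]
Substitute \eqref{eq:tested} and these two bounds into Lemma~\ref{lem:interp}, and use $\lambda'\ge\lambda/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
In part (a) we have $\lambda\ge\eta^{1/3}\ge n^{-1/2}$. By Lemma~\ref{lem:plateau} and \eqref{eq:guerra}, there is an absolute constant $C_1\ge1$ such that, for all $0<q\le1/4$,
\[
\Psi(\lambda,\eta)-\Psi(0,\eta)\ge\eta\Big(\frac{\lambda q}8-C_1q^2-\frac{C_1\eta}q\Big)-C_1\beta n^{-1/5}.
\]
Take $q=\lambda/(16C_1)$. The bracket is at least $\lambda^2\big(\frac1{256C_1}-16C_1^2c_0\big)$, which is at least $2c_0\lambda^2$ if $c_0$ is small enough. The error term is negligible, since \eqref{eq:standing} gives
\[
\frac{\beta n^{-1/5}}{\eta\lambda^2}\le\eta^{-13/6}n^{-1/5}\le n^{-2/75}.
\]
This proves (a). For (b), Lemma~\ref{lem:plateau} at zero field gives $\Psi(0,0)=\Psi(1,0)\ge P_\beta-C\beta n^{-1/5}$, and $\beta n^{-1/5}\le\eta$. Now apply \eqref{eq:guerra} with $4\eta$ in place of $\eta$.
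\end{proof}

\appendix
\section{Overlap Concentration}\label{app:overlap}
We prove Lemma~\ref{lem:overlap}. The use of the Brascamp--Lieb inequality given the sampled configuration is taken from \cite{AL26a}; see also \cite[Section 5.3]{BM26}. We make no attempt to optimize the rate.

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $\Sigma_l=\Cov(X\mid\cG_l)$. Then $\E[XX^T\mid\cG_l]=\Sigma_l+m_lm_l^T$, and this matrix has Frobenius norm at most $n$. Hence
\begin{equation}\label{eq:split}
r_l^{(2)}-r_l^2\le\frac2n\E\|\Sigma_l\|_F+\Var\big(\|m_l\|^2/n\big).
\end{equation}
By \eqref{eq:hessian}, $\zeta_{l+1}\Sigma_l\preceq B_l\preceq\beta\Sigma_l\preceq\beta nI$. Let $\ell=L^{3/4}$, which is an integer that divides $L$.

\emph{The Hessians are small on average.} Let $l\le L-2$ and write $\alpha=a_{l+1}$. Given $\cG_l$ with $Y_l=y$, the vector $Y'=Y_{l+1}$ has density proportional to
\[
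\exp\big(\zeta_{l+1}V_{l+1}(y')-\|y'\|^2/(2\alpha)+y\cdot y'/\alpha\big).
\]
So the derivative in $y$ of the conditional mean of a function of $Y'$ is its covariance with $Y'/\alpha$. The conditional mean of $m_{l+1}$ is $\nabla V_l(y)$. By integration by parts, the conditional mean of $Y'$ is $y+\alpha\zeta_{l+1}\nabla V_l(y)$. Therefore
\[
\Cov(m_{l+1},Y'\mid\cG_l)=\alpha B_l,\qquad\Cov(Y'\mid\cG_l)=\alpha(I+\alpha\zeta_{l+1}B_l)\preceq2\alpha^2\beta^2n\,I,
\]
where we used $\alpha\ge1/(\beta^2n)$. Any scalar variable $\xi$ satisfies $\|\Cov(\xi,Y')\|^2\le\Var(\xi)\,\|\Cov(Y')\|_{\mathrm{op}}$. Summing this over the coordinates of $m_{l+1}$ gives
\[
\|B_l\|_F^2\le2\beta^2n\,\E\big[\|m_{l+1}-m_l\|^2\mid\cG_l\big].
\]
The same bound holds for $l=L-1$, since $B_{L-1}=\beta\Sigma_{L-1}$. The expectations telescope, so $\sum_{l<L}\E\|B_l\|_F^2\le2\beta^2n^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:avgB}
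\frac1L\sum_{l<L}\E\|B_l\|_F\le\beta n\sqrt{2/L}.
\end{equation}

\emph{The first term of \eqref{eq:split}.} Use $\|\Sigma_l\|_F\le n$ for $l<\ell$, and $\|\Sigma_l\|_F\le\|B_l\|_F/(\ell\kappa)$ for $l\ge\ell$. By \eqref{eq:avgB},
\[
\frac1{Ln}\sum_{l<L}\E\|\Sigma_l\|_F\le\frac\ell L+\frac{\sqrt{2L}}\ell\le CL^{-1/4}.
\]

\emph{The second term of \eqref{eq:split}.} Let $T_l=X\cdot m_l/n$. Since $\|m_l\|^2/n=\E[T_l\mid\cG_l]$, it is enough to bound $\Var T_l$. Split $\{0,\dots,L-1\}$ into consecutive blocks $\mathcal I$ of length $\ell$, and let $T_{\mathcal I}$ be the average of $T_l$ over the block $\mathcal I$. We have $\E(T_l-T_j)^2\le\E\|m_l-m_j\|^2/n=|r_l-r_j|$. The oscillations of $r$ on the blocks sum to at most $1$, so
\begin{equation}\label{eq:blocks}
\frac1L\sum_{l<L}\Var T_l\le\frac{2\ell}L+\frac{2\ell}L\sum_{\mathcal I}\Var T_{\mathcal I}.
\end{equation}

Let $\omega=((A_{ij})_{i<j},z_1,\dots,z_{L-1})$. Gauge transformations of $(\omega,X)$ preserve their joint law and every $T_l$. Hence $T_{\mathcal I}$ is independent of $X$, and we may compute its variance given $X=x$. Write $U_l(\omega)=V_l(Y_l)$, which is convex in $\omega$. Multiplying the densities in the experiment shows that, given $X=x$, the vector $\omega$ has density $e^{-\mathcal W}$ with
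\[
\mathcal W(\omega)=\tfrac12\|\omega\|^2+\kappa\sum_{l<L}U_l(\omega)+(\text{an affine function of }\omega).
\]
Let $e$ be the direction that moves $z_1$ by $x/\sqrt{a_1}$ and fixes the other coordinates. It moves $Y_l$ by $x$ for each $l\ge1$. Thus $nT_l=e\cdot\nabla U_l$ and $e^T\nabla^2U_l\,e\le n\|B_l\|_F$. Both statements also hold for $l=0$, because $m_0=0$ and $U_0$ does not depend on $z_1$.

Let $Q=\sum_{l\in\mathcal I}\nabla^2U_l$. Then $\nabla(n\ell T_{\mathcal I})=Qe$ and $\nabla^2\mathcal W\succeq I+\kappa Q$. By Fact~\ref{fact:lc}(b),
\[
\Var(n\ell T_{\mathcal I})\le\E\big[e^TQ(I+\kappa Q)^{-1}Qe\big]\le\frac1\kappa\E\big[e^TQe\big]\le\frac n\kappa\sum_{l\in\mathcal I}\E\|B_l\|_F,
\]
where we have also averaged over $x$. By \eqref{eq:avgB}, the right side of \eqref{eq:blocks} is at most $2\ell/L+2\sqrt{2L}/\ell\le CL^{-1/4}$.
\end{proof}

\section{The Parisi Solution near the Origin}\label{app:regular}
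The identity $\int_0^1\gamma=1$ below, and its use to get estimates that are uniform in $\beta$, also appear in \cite{AL26a}.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
By Facts~\ref{fact:parisi} and~\ref{fact:frsb}, $\int_0^s\E\chi_r^2\,dr=\E M_s^2=s$ on $[0,q_\beta]$. So $\E\chi_s^2=1$ on this interval, and in particular $\Phi_{xx}(0,0)=\chi_0=1$.

On $[q_\beta,1]$ we have $\gamma=\beta$, so $\Phi(s,x)=\psi(x)+\beta(1-s)/2$ there. Hence $\chi_{q_\beta}=\beta(1-M_{q_\beta}^2)$, and Fact~\ref{fact:parisi}(a) gives
\[
\beta(1-q_\beta)=\E\chi_{q_\beta}=1-\int_0^{q_\beta}\gamma(s)\,ds.
\]
It follows that $q_\beta\ge1-1/\beta\ge3/4$ and $\int_0^1\gamma=1$. Since $\gamma$ is nondecreasing, $\gamma\le2$ on $[0,1/2]$.

Next we show that $|\Phi_{xxxx}|\le C$ for $s\le1/4$. Let $v=\Phi_x$ and $N_j(s)=\sup_x|\partial_x^jv(s,x)|$, so that $N_0\le1$. The heat semigroup $\mathcal H_t$ satisfies $\|\partial_x\mathcal H_tg\|_\infty\le t^{-1/2}\|g\|_\infty$. For $s<T\le1/2$, Duhamel's formula reads
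\[
v(s)=\mathcal H_{T-s}v(T)+\frac12\int_s^T\gamma(r)\,\partial_x\mathcal H_{r-s}\big(v(r)^2\big)\,dr.
\]
Suppose that $N_0,\dots,N_{j-1}\le C$ on $[0,T]$. Differentiating $j$ times gives
\[
N_j(s)\le\frac C{\sqrt{T-s}}+C\int_s^T\frac{1+N_j(r)}{\sqrt{r-s}}\,dr.
\]
Substituting this inequality into itself gives $N_j(s)\le C(T-s)^{-1/2}+C\int_s^TN_j(r)\,dr$. As $N_j$ is bounded for each $\beta$, Gronwall's inequality yields $N_j(s)\le C(T-s)^{-1/2}$ with an absolute constant. Applying this for $j=1,2,3$ with $T=1/2,\,5/12,\,1/3$ shows that $N_3\le C$ on $[0,1/4]$.

Since $\Phi_{xx}$ is even in $x$, we get $|\Phi_{xx}(s,x)-\Phi_{xx}(s,0)|\le Cx^2$ for $s\le1/4$. At $s=0$, this gives the bound on $\Phi_{xx}(0,x)$. Also $|Z_s|\le|W_s|+2s$, so $\Var\chi_s\le C\,\E Z_s^4\le Cs^2$. Finally, $0\le\E\chi_s\le1$, so $\E\chi_s\ge(\E\chi_s)^2=1-\Var\chi_s\ge1-Cs^2$.
\end{proof}

\section{Removing the $\beta^2$ Term}\label{app:upper}
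Let $J=\beta A/\sqrt n$. We use the following consequence of \cite[Theorem 6.1]{GM24} and \cite{KM17}, as combined in \cite[Section 3]{CK24}. Suppose that $K\ge1$, that $|J_{ij}|\le K$ for all $i,j$, and that
\begin{equation}\label{eq:local}
\Pr_{X\sim D_{A,h}}\big[|J_i\cdot X+h_i|\le K\big]\ge3/4\qquad\text{for every }i.
\end{equation}
Then Sparsitron recovers $J$ to entrywise error $\epsilon'$ with probability $0.99$, using $e^{O(K)}\poly(n,1/\epsilon')$ samples and time.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Draw $(A,h)$ and then $X\sim D_{A,h}$, and let $\xi_i=X_i(J_i\cdot X+h_i)$. Given $X=x$, the density of $(A,h)$ is proportional to the Gaussian density times $D_{A,h}(x)$. The second factor is log-concave in $(A,h)$, so Fact~\ref{fact:lc}(c) applies. Given $X=x$, the variable $\xi_i$ is linear in $(A,h)$, with Lipschitz constant at most $\sqrt2\,\beta$.

By gauge and permutation symmetry, the conditional mean of $\xi_i$ depends on neither $x$ nor $i$. Since $|\sum_i\xi_i|\le n\|J\|_{\mathrm{op}}+\|h\|_1$ and $\E\|A\|_{\mathrm{op}}\le C\sqrt n$, this mean is at most $C\beta$ in absolute value. Hence $\Pr[|\xi_i|>K]\le2n^{-9/4}$ for $K=C\beta+3\beta\sqrt{\log n}$.

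By Markov's inequality and a union bound over $i$, \eqref{eq:local} holds with probability $1-O(1/n)$ over $(A,h)$. So does the bound $\max_{ij}|J_{ij}|\le K$. Taking $\epsilon'=\epsilon/\sqrt n$ completes the proof.
\end{proof}

\end{document}
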